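\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\Msp}{\mathcal M^{\mathrm{sp}}}
\newcommand{\lsp}{\lambda^{\mathrm{sp}}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[Sparse noncommutative Positivstellens\"atze]{Sparse Noncommutative Positivstellens\"atze and Sharp Degree Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
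We study certificates of positivity for sparse polynomials in noncommuting variables. The sparse Positivstellensatz of Klep, Magron and Povh [Math. Program. 193 (2022), pp. 789--829] is shown to fail as stated, already on a polytope in three variables. Under the same hypotheses we prove a Positivstellensatz with two coupled sparse identities. It yields a convergent semidefinite hierarchy with no larger blocks. For a class of constraints that includes boxes, polyballs and Bell relations, we prove the original statement with degree bounds: at order $s$, sparsity costs $O(1/s)$ relative to any dense certificate, and the error on the polydisc is $O(1/s^2)$. Both exponents are optimal. Finally, under the running intersection property, every globally positive semidefinite sparse polynomial is a sum of sparse hermitian squares of everywhere defined rational functions.
\end{abstract}

\maketitle

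\section{Introduction}

This article asks when positivity of a sparse noncommutative (nc) polynomial can be certified one group of variables at a time, and in what degree. The question arises in eigenvalue optimization, for instance when bounding violations of Bell inequalities. The standard semidefinite programming (SDP) relaxations \cite{HM04,PNA10,BKP16} use matrices of size about $n^s$ for $n$ variables at order $s$, so one would like to replace $n$ by the size of a group.

For commuting variables, Waki et al.~\cite{WKKM06} introduced sparse relaxations, and Lasserre \cite{Las06} proved that they converge under the \emph{running intersection property} (RIP). Korda, Magron and R\'ios-Zertuche \cite{KMR25} obtained convergence rates. Nie, Qu, Tang and Zhang \cite{NQTZ24} showed that the sparse hierarchy need not be exact when the dense one is. For matrix-valued objectives even convergence can fail, as Miller, Wang and Guo found \cite{MWG24}. Guo \cite{Guo26} restored it under a commutation hypothesis.

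For noncommuting variables, Klep, Magron and Povh \cite[Theorem 3.3]{KMP22} stated a sparse version of the Helton--McCullough Positivstellensatz: under RIP and ball constraints, a sparse positive polynomial lies in the sum of the local quadratic modules. Their statement has no degree bound. Rates for dense hierarchies over the Pauli algebra appeared recently \cite{KLM26,ABRB26}, and Klep, Leijenhorst and Magron \cite[Section 6]{KLM26} ask for rates in the sparse nc setting. Without constraints, sparse polynomial certificates need not exist \cite[Lemma 5.2]{KMP22}, and \cite[Section 8]{KMP22} proposes to look for rational ones. The rational Positivstellens\"atze of \cite{KPV17,Vol21} do not address sparsity.

\medskip
\paragraph{\textbf{Contributions}}
Section~\ref{sec:general} opens with a counterexample to \cite[Theorem 3.3]{KMP22}. Any improvement must therefore change the certificate or restrict the constraints, and we treat both options. Theorem~\ref{th:main} keeps the hypotheses of \cite{KMP22} and adds a second sparse identity. To our knowledge, it gives the first hierarchy with these block sizes that converges in this generality.

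Section~\ref{sec:degree} keeps the original certificate. For constraints with \emph{affine sections}, Theorem~\ref{th:degree} turns any dense certificate into a sparse one, with an explicit loss. Proposition~\ref{prop:sharp} shows that the resulting rates $1/s$ and $1/s^2$ are optimal.

Section~\ref{sec:rational} provides the rational representation asked for in \cite{KMP22}. It requires neither boundedness nor strict positivity (Theorem~\ref{th:rational}).

\section{Notation and Definitions}

\subsection{Noncommutative polynomials}
Let $\cR=\R\langle X_1,\dots,X_n\rangle$, with the involution $\star$ that fixes the letters and reverses words. We write $|w|$ for the length of a word and $\cR(I)$ for the subalgebra generated by the $X_i$ with $i\in I$. Its elements of degree at most $d$ form $\cR(I)_d$, and $\Sym$ denotes symmetric elements. A sum of terms $a^\star a$ is a \emph{sum of hermitian squares} (SOHS). Hilbert spaces are real. Representations are unital $\star$-representations by bounded operators.

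Fix a finite set $S\subseteq\Sym\cR$. The quadratic module $\cM(S)$ consists of the sums of terms $a^\star ga$ with $a\in\cR$ and $g\in S\cup\{1\}$. Let $D_S^\infty$ be the class of tuples $A$ of bounded self-adjoint operators with $g(A)\succeq0$ for all $g\in S$. For $f\in\Sym\cR$ put
\[
\lmin(f)=\inf\{\langle f(A)v,v\rangle: A\in D_S^\infty,\ \|v\|=1\}.
\]
We write $f\succ0$ on $D_S^\infty$ if every number in this set is positive. We use two theorems of Helton and McCullough.

\begin{theorem}\label{th:HM}
Let $f\in\Sym\cR$.
\begin{enumerate}
\item \cite{HM04} If $N-\sum_iX_i^2\in\cM(S)$ for some $N$, and $f\succ0$ on $D_S^\infty$, then $f\in\cM(S)$.
\item \cite{Hel02,McC01} If $f(A)\succeq0$ for all tuples $A$ of symmetric matrices, then $f$ is an SOHS.
\end{enumerate}
\end{theorem}

\subsection{Sparsity patterns}
Fix sets $I_1,\dots,I_p$, called \emph{cliques}, that cover $\{1,\dots,n\}$. A word is \emph{local} if it lies in some $\cR(I_k)$. Put
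\[
S_k=S\cap\cR(I_k),\qquad V_s=\sum_k\Sym\cR(I_k)_{2s},\qquad J_k=I_k\cap\bigcup_{j<k}I_j.
\]
Let $\cM^k_s$ consist of the sums of terms $a^\star ga$ of degree at most $2s$, with $a\in\cR(I_k)$ and $g\in S_k\cup\{1\}$. Let $\Sigma^k_s$ be the cone of SOHS in $\cR(I_k)_{2s}$, and let $\Msp_s=\sum_k\cM^k_s$. Omitting $s$ means taking the union over all $s$. The sparse hierarchy of \cite{KMP22} is
\[
\lsp_s(f)=\sup\{\lambda: f-\lambda\in\Msp_s\}.
\]
The hypotheses of \cite[Theorem 3.3]{KMP22} are $f\in V$ and the following two assumptions.

\begin{assumption}[RIP]\label{as:rip}
We have $S=\bigcup_kS_k$, and for each $k\ge2$ there is $k'<k$ with $J_k\subseteq I_{k'}$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:ball}
There is $N>0$ such that $\sum_{i=1}^nA_i^2\preceq N$ on $D_S^\infty$ and $N-\sum_{i\in I_k}X_i^2\in S$ for all $k$.
\end{assumption}

Assumption~\ref{as:rip} is in force throughout. We fix a choice of $k'$ and call it the \emph{parent} of $k$. This defines a tree with root $1$. Let $\kappa(i)$ be the least $k$ with $i\in I_k$. If $i\in I_k$ and $k\ne\kappa(i)$, then $i\in J_k\subseteq I_{k'}$. So for $i\in I_k$, passing to parents gives a path
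\begin{equation}\label{eq:path}
k=k_0,\ k_1,\ \dots,\ k_r=\kappa(i),\qquad i\in J_{k_j}\ \text{ for } j<r.
\end{equation}
Let $h\ge1$ bound the lengths $r$ of these paths. For the banded pattern $I_k=\{k,\dots,k+b\}$ with $b\ge1$ one can take $h=b$, whatever $n$ is.

\subsection{Separating functionals}
We use the Eidelheit--Kakutani theorem \cite[Section III.1]{Bar02} in this form: if a convex cone $K$ has an algebraic interior point $e$ and $x\notin K$, then some linear functional is nonnegative on $K$, positive at $e$ and nonpositive at $x$.

\begin{lemma}\label{lem:unit}
Suppose $R>0$ and $R^2-X_i^2\in\cM^k_1$ whenever $i\in I_k$. Then $1$ is an algebraic interior point of $\cM^k_s$ in $\Sym\cR(I_k)_{2s}$, hence of $\Msp_s$ in $V_s$ and of $\Msp$ in $V$.
\end{lemma}

\begin{proof}
Rescale so that $R=1$. For $w=X_iu$ we have $1-w^\star w=(1-u^\star u)+u^\star(1-X_i^2)u$. By induction, $1-w^\star w\in\cM_s^k$ for all words $w\in\cR(I_k)_s$. Now use
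\[
2\pm(u^\star v+v^\star u)=(1-u^\star u)+(1-v^\star v)+(u\pm v)^\star(u\pm v).\qedhere
\]
\end{proof}

A functional $L$ on $V$ or $V_s$ is always extended to nonsymmetric polynomials by $L(a)=L((a+a^\star)/2)$.

\section{Sparse Representations under Arbitrary Constraints}\label{sec:general}

According to \cite[Theorem 3.3]{KMP22}, Assumptions~\ref{as:rip} and~\ref{as:ball} imply that every $f\in V$ with $f\succ0$ on $D_S^\infty$ lies in $\Msp$. This is not so.

\begin{example}\label{ex:counter}
Let $I_1=\{1,2\}$, $I_2=\{2,3\}$, $f=\frac12+X_3X_2X_3$ and
\[
S=\{X_1,\ X_2-X_1,\ 1-X_2,\ 1\pm X_3,\ 3-X_1^2-X_2^2,\ 3-X_2^2-X_3^2\}.
\]
Then $D_S^\infty$ is the polytope $0\preceq A_1\preceq A_2\preceq1$, $-1\preceq A_3\preceq1$. Both assumptions hold, with $N=3$, and $\lmin(f)=\frac12$.

Suppose $f-\lambda=m_1+m_2$ with $m_k\in\cM^k$. Then $m_1\in\cR(I_1)\cap\cR(I_2)=\R[X_2]$. The point $(X_1,X_2)=(0,1)$ satisfies $S_1$, so $m_1(1)\ge0$. The matrices
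\[
A_2=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad A_3=\begin{bmatrix}0&1\\1&0\end{bmatrix}
\]
satisfy $S_2$. Evaluating at them and taking the upper left entry gives
\[
-\tfrac12-\lambda=m_1(1)+\langle m_2(A_2,A_3)e_1,e_1\rangle\ge0.
\]
Thus $f\notin\Msp$, and $\lsp_s(f)\le-\frac12$ for every $s$.
\end{example}

The proof in \cite{KMP22} uses unital embeddings that send the Gelfand--Naimark--Segal (GNS) operators of $I_1\cap I_2$ to those of $I_k$. These need not exist. In the example, the GNS operator of $X_2$ is the scalar $1$ on the intersection, and it is $A_2$ on the second clique. The state of the intersection does not see the vector $A_3e_1$.

Our remedy is a second functional that sees all such vectors. Define
\[
T_k(q)=\frac1{2N}\sum_{i\in I_k}X_i\,q\,X_i .
\]
Let $\cC_s$ be the set of $f\in V_s$ for which there are $c\ge0$ and $q_k\in\Sigma^k_{s-1}$ with
\begin{equation}\label{eq:cert}
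f-2c+\sum_kq_k\in\Msp_s,\qquad c-\sum_k\bigl(q_k-T_k(q_k)\bigr)\in\Msp_s.
\end{equation}
Taking $c=0$ and $q_k=0$ shows that $\Msp_s\subseteq\cC_s$. Here is our main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:rip} and~\ref{as:ball} hold and let $f\in V$.
\begin{enumerate}
\item If $f\in\cC_s$ for some $s$, then $f\succeq0$ on $D_S^\infty$.
\item If $f\succ0$ on $D_S^\infty$, then $f\in\cC_s$ for some $s$.
\end{enumerate}
\end{theorem}

We need a standard absorption argument from the theory of quasi-equivalence, cf.~\cite[Chapter 5]{Dix77}. Write $\tau^\infty$ for the direct sum of countably many copies of a representation $\tau$, and $\cong$ for unitary equivalence.

\begin{lemma}\label{lem:absorb}
Let $\sigma,\tau$ be representations of $\cR(J)$, and let $\zeta$ be cyclic for $\tau$. Suppose the space of $\sigma$ is the closed span of countably many vectors $w$, each admitting a constant $C_w$ with
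\[
\|\sigma(a)w\|\le C_w\|\tau(a)\zeta\|\qquad(a\in\cR(J)).
\]
Then $\sigma'\oplus\tau^\infty\cong\tau^\infty$ for every subrepresentation $\sigma'$ of $\sigma$.
\end{lemma}

\begin{proof}
Each map $\tau(a)\zeta\mapsto\sigma(a)w$ extends to a bounded intertwiner. Scale these by small positive numbers and arrange them in a row. This gives a bounded intertwiner $Z$ from $\tau^\infty$ to $\sigma$ with dense range. The polar decomposition of the injective map $Z^*$ provides an isometric intertwiner from $\sigma$ to $\tau^\infty$. Hence $\tau^\infty\cong\sigma'\oplus\sigma''$ for some $\sigma''$. Taking countably many copies gives $\tau^\infty\cong(\sigma')^\infty\oplus(\sigma'')^\infty$, which absorbs one more copy of $\sigma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(1) Let $A\in D_S^\infty$ and $Q=\sum_kq_k(A)$. All $q_k(A)$ are positive semidefinite, so the second condition in \eqref{eq:cert} gives
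\[
0\preceq Q\preceq c+\frac1{2N}\sum_{i=1}^nA_iQA_i\preceq c+\tfrac12\|Q\|.
\]
Thus $\|Q\|\le2c$. The first condition gives $f(A)\succeq2c-Q\succeq0$.

(2) Suppose $f$ lies in no $\cC_s$. Then $(f,0)$ is not in the convex cone of all pairs
\[
\Bigl(m+2c-\sum_kq_k,\ \ \tilde m-c+\sum_k\bigl(q_k-T_k(q_k)\bigr)\Bigr)\in V\oplus V,
\]
where $m,\tilde m\in\Msp$, $c\ge0$ and $q_k\in\Sigma^k$. By Lemma~\ref{lem:unit}, $(1,1)$ is an algebraic interior point of this cone. Separation yields functionals $L,\Lambda$ on $V$, both nonnegative on $\Msp$, with $L(f)\le0$, $L(1)+\Lambda(1)>0$, $\Lambda(1)\le2L(1)$ and
\begin{equation}\label{eq:sub}
L(q)+\Lambda(T_k(q))\le\Lambda(q)\qquad(q\in\Sigma^k).
\end{equation}
In particular $L(1)>0$, and we normalize so that $L(1)=1$.

For $q\in\Sigma^k$ and $i\in I_k$, inequality \eqref{eq:sub} gives $L(q)\le\Lambda(q)$ and $\Lambda(X_iqX_i)\le2N\Lambda(q)$. By induction, for all $a\in\cR(I_k)$ and all words $u\in\cR(I_k)$,
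\begin{equation}\label{eq:dom}
L(u^\star a^\star au)\le\Lambda(u^\star a^\star au)\le(2N)^{|u|}\Lambda(a^\star a).
\end{equation}

For a subset $J$ of a clique, let $(\rho_J,\xi_J)$ and $(\tau_J,\zeta_J)$ be the GNS representations and cyclic vectors of $L$ and $\Lambda$ restricted to $\cR(J)$. The ball constraints make them bounded. Put
\[
\sigma_k=\rho_{I_k}\oplus\tau_{I_k}^\infty,\qquad \xi_k=\xi_{I_k}\oplus0.
\]
Since $L$ and $\Lambda$ are nonnegative on $\cM^k$, we have $\sigma_k(g)\succeq0$ for $g\in S_k$.

Let $J\subseteq I_k$. Splitting off the $\cR(J)$-cyclic subspaces of $\xi_k$ and of the copies of $\zeta_{I_k}$, we get
\[
\sigma_k|_{\cR(J)}\cong\rho_J\oplus\tau_J^\infty\oplus\sigma',
\]
where $\xi_k$ corresponds to $\xi_J$. The space of $\sigma_k$ is the closed span of the vectors $\rho_{I_k}(u)\xi_{I_k}$ and the copies of $\tau_{I_k}(u)\zeta_{I_k}$, with $u$ a word. By \eqref{eq:dom}, Lemma~\ref{lem:absorb} applies with $\tau=\tau_J$ and removes $\sigma'$. Therefore
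\[
\bigl(\sigma_k|_{\cR(J)},\,\xi_k\bigr)\cong\bigl(\rho_J\oplus\tau_J^\infty,\,\xi_J\oplus0\bigr).
\]
The right side does not depend on $k$.

Take $J=J_k$. We obtain a unitary $W_k$ from the space of $\sigma_{k'}$ to that of $\sigma_k$ which intertwines the letters of $J_k$ and sends $\xi_{k'}$ to $\xi_k$. Set $U_1=\mathrm{Id}$ and $U_k=W_kU_{k'}$, so that $U_k\xi_1=\xi_k$. By \eqref{eq:path}, the operator $A_i=U_k^*\sigma_k(X_i)U_k$ is the same for all $k$ with $i\in I_k$. Hence $g(A)=U_k^*\sigma_k(g)U_k$ for all $g\in\cR(I_k)$. It follows that $A\in D_S^\infty$ and $\langle f(A)\xi_1,\xi_1\rangle=L(f)\le0$, a contradiction.
\end{proof}

\begin{corollary}
Under Assumptions~\ref{as:rip} and~\ref{as:ball}, for every $f\in V$ the numbers $\hat\lambda_s(f)=\sup\{\lambda:f-\lambda\in\cC_s\}$ satisfy
\[
\lsp_s(f)\le\hat\lambda_s(f)\le\hat\lambda_{s+1}(f)\le\lmin(f),\qquad\lim_{s\to\infty}\hat\lambda_s(f)=\lmin(f).
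\]
\end{corollary}

\begin{proof}
Use $\Msp_s\subseteq\cC_s\subseteq\cC_{s+1}$ and apply Theorem~\ref{th:main} to $f-\lambda$.
\end{proof}

The conditions \eqref{eq:cert} are linear in $c$ and in the Gram matrices, so $\hat\lambda_s(f)$ is the value of an SDP. Its matrix variables are two copies of those for $\lsp_s(f)$, and one smaller block for each $q_k$. No block exceeds $\max_k\dim\cR(I_k)_s$ in size.

\section{Degree Bounds for Sparse Eigenvalue Optimization}\label{sec:degree}

We return to the original cone $\Msp$. In Example~\ref{ex:counter}, some tuples satisfying $S_2$ have no feasible extension. The next assumption rules this out.

\begin{assumption}[Affine sections]\label{as:sec}
There are $R>0$, an integer $\nu\ge1$, and unital $\star$-homomorphisms $\theta_k:\cR\to\cR(I_k)$ fixing $\cR(I_k)$ pointwise, such that for all $i$, $k$ and $g\in S$,
\[
\deg\theta_k(X_i)\le1,\qquad R^2-\theta_k(X_i)^2\in\cM^k_1,\qquad\theta_k(g)\in\cM^k_\nu.
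\]
\end{assumption}

Under Assumption~\ref{as:ball}, the condition involving $R$ holds for large $R$, by Lemma~\ref{lem:unit}. Often $\theta_k$ can simply set the letters outside $I_k$ to zero. This works for
\begin{itemize}
\item the polydisc $\{1-X_i^2\}_i$;
\item the polyball $\{1-\sum_{i\in I_k}X_i^2\}_k$;
\item Bell relations, namely $\pm(X_i^2-X_i)$ for all $i$, together with any constraints $-e^\star e$, where $e=X_iX_j$ or $e=X_iX_j-X_jX_i$ and $i,j$ share a clique.
\end{itemize}
For a box, one substitutes the coordinates of any of its points.

Call $g\in S$ \emph{mixed} if it involves two letters $X_i,X_j$ with $\kappa(i)\ne\kappa(j)$. For $a=\sum_wa_ww$ and $r=0,1,2$ put
\[
|a|_r=\sum_w|w|^rR^{|w|}|a_w|\qquad(0^0=1).
\]

\begin{theorem}\label{th:degree}
Let Assumptions~\ref{as:rip} and~\ref{as:sec} hold. Suppose $f\in V_d$ has a dense certificate
\[
f-\lambda=\sigma+\sum_ja_j^\star g_ja_j,
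\]
where $\sigma$ is an SOHS, $g_j\in S$ and $a_j\in\cR$ has degree at most $d$. Put $\omega=\sum_{j:\,g_j\text{ mixed}}|g_j|_1|a_j|_0^2$. Then for every integer $m\ge1$,
\begin{equation}\label{eq:rate}
\lsp_{m+d+\nu}(f)\ \ge\ \lambda-\frac{\pi h\,\omega}{m}-\frac{\pi^2h^2|f|_2}{2m^2}.
\end{equation}
\end{theorem}

The numbers $n$, $p$ and the clique sizes enter \eqref{eq:rate} only through $h$ and the coefficient norms.

\subsection{Gluing truncated GNS representations}
Truncated local representations agree on an intersection only up to a finite degree. We join them by a rotation whose angle decreases slowly with the degree. This device is Berg's technique from operator theory \cite{Ber75,BD91}.

\begin{proposition}\label{prop:glue}
Let Assumptions~\ref{as:rip} and~\ref{as:sec} hold with $R=1$. Let $s>\nu$ and $1\le m<s$. Let $L$ be a functional on $V_s$, nonnegative on $\Msp_s$, with $L(1)=1$. Then there are symmetric matrices $A_1,\dots,A_n$ of norm at most $1$ and a unit vector $\xi$ with the following properties.
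\begin{enumerate}
\item[(a)] For every local word $w$ with $|w|\le2s-2$,
\[
|\langle w(A)\xi,\xi\rangle-L(w)|\le\frac{\pi^2h^2|w|^2}{2m^2}.
\]
\item[(b)] For $g\in S$ and $a\in\cR$ with $\deg a\le s-m-\nu$,
\[
\langle(a^\star ga)(A)\xi,\xi\rangle\ge-\frac{\pi h}{m}|g|_1|a|_0^2.
\]
If $g$ is not mixed, the left side is nonnegative.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: local representations.}
Give $\cR(I_k)_s$ the form $L(a^\star b)$ and divide by its null space. Write $[a]$ for the class of $a$ and $H_k^j$ for the image of $\cR(I_k)_j$. Put $H_k=H_k^{s-1}$ and $\xi_k=[1]$. For $1\le i\le n$ and $\deg a\le s-1$, let $B_i^k[a]$ be the projection of $[\theta_k(X_i)a]$ onto $H_k$. Since $L(a^\star(1-\theta_k(X_i)^2)a)\ge0$, this defines a self-adjoint contraction on $H_k$. For a word $u$ with $|u|+\deg a\le s-1$ we have
\begin{equation}\label{eq:act}
u(B^k)[a]=[\theta_k(u)a].
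\end{equation}

Set $H=\bigoplus_kH_k$, $B_i=\bigoplus_kB_i^k$ and $F^j=\bigoplus_kH_k^j$. Each $g\in S$ is fixed by some $\theta_k$, so $\deg g\le2\nu$. Split each word of $g$ in the middle and use \eqref{eq:act}. For every $k$ and $\deg a\le s-1-\nu$, this gives $\langle g(B^k)[a],[a]\rangle=L(a^\star\theta_k(g)a)\ge0$. Thus
\begin{equation}\label{eq:pos}
\langle g(B)v,v\rangle\ge0\qquad(g\in S,\ v\in F^{s-1-\nu}).
\end{equation}
In the same way, $\langle w(B)\xi_k,\xi_k\rangle=L(w)$ for words $w\in\cR(I_k)_{2s-2}$.

\emph{Step 2: one edge of the tree.}
Fix $k\ge2$ and put $\alpha=\pi/(2m)$. For $0\le j\le m$, let $E^j$ be $\cR(J_k)_j$ modulo the null space of $L(a^\star b)$, and let $E^{-1}=0$. The space $E^m$ embeds isometrically in both $H_{k'}$ and $H_k$. We view the two copies, in this order, as $E^m\otimes\R^2\subseteq H$.

Let $\Pi_j$ project $E^m$ onto $E^j\ominus E^{j-1}$, and let $O_t$ be the rotation of $\R^2$ by the angle $t$. Define an orthogonal operator on $H$ by
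\[
W_k=\sum_{j=0}^m\Pi_j\otimes O_{(m-j)\alpha}\quad\text{on }E^m\otimes\R^2,
\]
and as the identity on the orthogonal complement. Then $W_k\xi_{k'}=\xi_k$. The last angle is zero, so $W_k$ is the identity on the orthogonal complement of $E^{m-1}\otimes\R^2$.

Let $i\in J_k$. The compressions of $B_i^{k'}$ and $B_i^k$ to $E^m$ are the same contraction $x$, given by the form $L(a^\star X_ib)$. It is self-adjoint and maps $E^j$ into $E^{j+1}$ for $j<m$. Hence it is block tridiagonal:
\[
x=\sum_j\Pi_jx\Pi_j+x_++x_+^*,\qquad x_+=\sum_{j<m}\Pi_{j+1}x\Pi_j,\qquad\|x_+\|\le1.
\]
Extend operators on $E^m\otimes\R^2$ by zero. The operator $B_i-x\otimes\mathrm{Id}$ is self-adjoint and vanishes on $E^{m-1}\otimes\R^2$, so it commutes with $W_k$. Therefore
\[
\Gamma_{k,i}:=W_kB_iW_k^*-B_i=x_+\otimes(O_{-\alpha}-\mathrm{Id})+x_+^*\otimes(O_\alpha-\mathrm{Id}).
\]
This operator is supported on $H_{k'}\oplus H_k$. Its compression to $H_k$ is $(\cos\alpha-1)(x_++x_+^*)$. With $P_k$ the projection onto $H_k$, we get
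\begin{equation}\label{eq:edge}
\|\Gamma_{k,i}\|\le2\alpha,\qquad\|P_k\Gamma_{k,i}P_k\|\le\alpha^2.
\end{equation}

\emph{Step 3: the whole tree.}
Put $U_1=\mathrm{Id}$, $U_k=W_kU_{k'}$, $\xi=\xi_1$ and
\[
A_i=U_{\kappa(i)}^*B_iU_{\kappa(i)}.
\]
Then $U_k\xi=\xi_k$. For $i\in I_k$, take the path \eqref{eq:path} and set $\Omega_j=W_{k_0}\cdots W_{k_{j-1}}$, with $\Omega_0=\mathrm{Id}$. Telescoping gives
\[
\Delta_i^k:=U_kA_iU_k^*-B_i=\Omega_rB_i\Omega_r^*-B_i=\sum_{j<r}\Omega_j\Gamma_{k_j,i}\Omega_j^*.
\]
The operator $\Omega_j^*$ maps $H_k$ into $H_{k_0}\oplus\dots\oplus H_{k_j}$, which is orthogonal to $H_{k_{j+1}}$. So only the block $P_{k_j}\Gamma_{k_j,i}P_{k_j}$ contributes to the compression of the $j$th term to $H_k$. By \eqref{eq:edge},
\begin{equation}\label{eq:tree}
\|\Delta_i^k\|\le2h\alpha,\qquad\|P_k\Delta_i^kP_k\|\le h\alpha^2.
\end{equation}

\emph{Step 4: proof of (a).}
Let $w\in\cR(I_k)$ have length $\ell\le2s-2$, and put $\phi(t)=\langle w(B+t\Delta^k)\xi_k,\xi_k\rangle$. Then $\phi(0)=L(w)$ and $\phi(1)=\langle w(A)\xi,\xi\rangle$. For $t\in[0,1]$, each $B_i+t\Delta^k_i$ is a convex combination of contractions. Since the $B_i$ preserve $H_k$, \eqref{eq:tree} yields
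\[
|\phi'(0)|\le\ell h\alpha^2,\qquad|\phi''(t)|\le4\ell(\ell-1)h^2\alpha^2.
\]
Taylor's formula gives $|\phi(1)-\phi(0)|\le2\ell^2h^2\alpha^2$, which is (a).

\emph{Step 5: proof of (b).}
The ranges of $W_k-\mathrm{Id}$ and $W_k^*-\mathrm{Id}$ lie in $F^{m-1}$. So all $U_k$ and $U_k^*$ preserve $F^j$ for $m-1\le j\le s-1$, and $A_iF^j\subseteq F^{j+1}$ for $m-1\le j\le s-2$. Choose $k$ with $g\in S_k$. Then
\[
v:=U_ka(A)\xi\in F^{m-1+\deg a}\subseteq F^{s-1-\nu},\qquad\|v\|\le|a|_0.
\]
The left side of (b) equals $\langle g(B+\Delta^k)v,v\rangle$. By \eqref{eq:tree}, $\|g(B+\Delta^k)-g(B)\|\le2h\alpha|g|_1$, so the inequality follows from \eqref{eq:pos}. If $g$ is not mixed, take for $k$ the common value of $\kappa$ on its letters. Then $\Delta_i^k=0$ for these letters, and there is no loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:degree}]
Rescale so that $R=1$, and put $s=m+d+\nu$. Suppose $f-\mu\notin\Msp_s$. By Lemma~\ref{lem:unit} and separation, there is $L$ as in Proposition~\ref{prop:glue} with $L(f)\le\mu$. Evaluate the dense certificate at the resulting tuple $A$. Parts (b) and (a) give
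\[
\lambda-\frac{\pi h\omega}{m}\le\langle f(A)\xi,\xi\rangle\le\mu+\frac{\pi^2h^2|f|_2}{2m^2}.
\]
So $f-\mu\in\Msp_s$ for every $\mu$ below the right side of \eqref{eq:rate}.
\end{proof}

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:rip} and~\ref{as:sec} hold and let $f\in V$.
\begin{enumerate}
\item We have $\lsp_s(f)\to\lmin(f)$. If $f\succ0$ on $D_S^\infty$, then $f\in\Msp$.
\item If $f-\lmin(f)\in\cM(S)$, then $\lmin(f)-\lsp_s(f)=O(1/s)$.
\item On the polydisc, with $R=1$, $s\ge2$ and $\deg f\le2s-2$,
\[
\lmin(f)-\lsp_s(f)\le\frac{\pi^2h^2|f|_2}{2(s-1)^2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:HM}(1), Theorem~\ref{th:degree} applies to every $\lambda<\lmin(f)$. This proves convergence. If $\lmin(f)$ is finite, it is attained: apply the GNS construction to a pointwise limit of minimizing states. So $f\succ0$ implies $\lmin(f)>0$, and then $\lsp_s(f)>0$ for large $s$. This proves (1). Part (2) is immediate from \eqref{eq:rate}.

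For (3), suppose $f-\mu\notin\Msp_s$ and separate as above. Apply Proposition~\ref{prop:glue} with $\nu=1$ and $m=s-1$. The tuple $A$ lies in the polydisc, so $\lmin(f)\le\langle f(A)\xi,\xi\rangle$. Now use (a).
\end{proof}

On the polyball, every positive semidefinite polynomial lies in $\cM(S)$, by the convex Positivstellensatz of Helton, Klep and McCullough \cite{HKM12}. There, part (2) applies to all $f\in V$.

\subsection{Optimality of the exponents}
The following lower bounds hold for $\hat\lambda_s$, and so also for $\lsp_s$. As in \cite[Example 6.7]{NQTZ24}, we show that a certificate forces the values of a polynomial in the shared variables.

\begin{proposition}\label{prop:sharp}
Let $p=2$ and $h=1$.
\begin{enumerate}
\item There are quadratic constraints in four variables satisfying Assumptions~\ref{as:rip}, \ref{as:ball} and~\ref{as:sec}, and a cubic $f\in V\cap\cM(S)$, such that $\lmin(f)=0$ and $\hat\lambda_s(f)\le-1/(13s)$ for all $s\ge2$.
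\item On the polydisc in three variables, for each $s\ge2$ there is a quartic $f\in V$ with $|f|_2\le56$, $\lmin(f)=0$ and $\hat\lambda_s(f)\le-1/(81s^2)$.
\end{enumerate}
\end{proposition}

In (2) we add the ball constraints with $N=3$, which does not change $\cM_s^k$.

\begin{proof}
Let $f=f_1+f_2$ with $f_k\in\cR(I_k)_4$, and suppose $f+\varepsilon\in\cC_s$. Adding twice the second condition of \eqref{eq:cert} to the first gives
\[
f+\varepsilon-\sum_k\bigl(q_k-2T_k(q_k)\bigr)\in\Msp_s.
\]
At a scalar point $x\in\R^{I_k}$ satisfying $S_k$, the $k$th summand equals $q_k(x)(1-\|x\|^2/N)\ge0$. So $f+\varepsilon=m_1+m_2$, where $m_k\in\cR(I_k)_{2s}$ is nonnegative at such points. The polynomial $\psi=m_1-f_1=f_2+\varepsilon-m_2$ lies in $\cR(J_2)_{2s}$, and
\begin{equation}\label{eq:sandwich}
\psi\ge-f_1,\qquad\psi\le f_2+\varepsilon
\end{equation}
at scalar points satisfying $S_1$ and $S_2$, respectively.

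We use Bernstein's inequality in the following form. If a univariate polynomial $\phi$ of degree at most $2s$ maps $[-1,1]$ into an interval of length $\ell$, then
\begin{equation}\label{eq:bern}
|\phi(a)-\phi(b)|\le s\ell\,|\arcsin a-\arcsin b|\qquad(a,b\in[-1,1]).
\end{equation}

(1) Take the cliques $\{u,v,y\}$ and $\{u,v,z\}$, and write $t=u+v$. Let $S$ consist of
\[
t,\quad1-u^2,\quad1-v^2,\quad\pm(y^2-y),\quad\pm(z^2-z),\quad\pm(yu+uy),\quad\pm(zv+vz),
\]
and the two ball constraints with $N=4$. Assumption~\ref{as:sec} holds with $\theta_1(z)=\theta_2(y)=0$. Put
\[
f_1=(1-y)t(1-y)-t,\qquad f_2=(1-z)t(1-z).
\]
Then $f=(1-y-z)t(1-y-z)-ytz-zty$.

Let $\mathcal I$ be the ideal generated by the four equality constraints. With $e=yu+uy$ we have $yu\equiv ye-\frac12yey$ modulo $y^2-y$, so $yu\in\mathcal I$. Likewise $vz\in\mathcal I$, and hence $ytz\in\mathcal I$. Whenever $\pm g\in S$,
\[
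a^\star gb+b^\star ga=\tfrac12(a+b)^\star g(a+b)-\tfrac12(a-b)^\star g(a-b)\in\cM(S).
\]
Thus $-ytz-zty\in\cM(S)$, and $f\in\cM(S)$. The origin is feasible and $f(0)=0$, so $\lmin(f)=0$.

Let $\delta=\sin\frac1{6s}$ and $\phi(x)=\psi\bigl(\frac{\delta+x}2,\frac{\delta-x}2\bigr)$. Taking $y=0$ and $z=0$ in \eqref{eq:sandwich} gives $0\le\phi\le\delta+\varepsilon$ on $[-1,1]$. At $x=-\delta$ we may take $y=1$, so $\phi(-\delta)\ge\delta$. At $x=\delta$ we may take $z=1$, so $\phi(\delta)\le\varepsilon$. By \eqref{eq:bern}, $\delta-\varepsilon\le(\delta+\varepsilon)/3$. Hence $\varepsilon\ge\delta/2\ge1/(13s)$.

(2) Take the cliques $\{x,y\}$ and $\{x,z\}$. Let $\delta=\sin\frac1{4s}$ and
\[
f_1=x^2+x^2y+yx^2+y(x^2+\delta^2)y,\qquad f_2=z(x^2+\delta^2)z-\delta(xz+zx).
\]
Then $f=a^\star a+b^\star b$ with $a=x+xy-\delta z$ and $b=\delta y+xz$. Since $f(0)=0$, we have $\lmin(f)=0$. Also $|f|_2=54+8\delta+8\delta^2\le56$.

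Put $r(x)=\delta^2x^2/(x^2+\delta^2)$. The scalars $y=-x^2/(x^2+\delta^2)$ and $z=\delta x/(x^2+\delta^2)$ lie in $[-1,1]$, and give $f_1=r$ and $f_2=-r$. By \eqref{eq:sandwich}, $-r\le\psi\le\varepsilon-r$ on $[-1,1]$. So $\psi$ takes values in $[-\delta^2,\varepsilon]$ there, with $\psi(0)\ge0$ and $\psi(\delta)\le\varepsilon-\delta^2/2$. By \eqref{eq:bern}, $\delta^2/2-\varepsilon\le(\delta^2+\varepsilon)/4$. Hence $\varepsilon\ge\delta^2/5\ge1/(81s^2)$.
\end{proof}

\section{Sparse Rational Representations without Constraints}\label{sec:rational}

Let $K$ be a matrix over $\cR(J)$ with a polynomial left inverse. For every tuple $A$ of bounded self-adjoint operators, $K(A)$ is bounded below. So the rational expression $K(K^\star K)^{-1}K^\star$ is defined at $A$, and its value is the orthogonal projection onto the range of $K(A)$. We call such an expression a \emph{regular projection over $J$}. We allow $K$ to have no columns, in which case the expression is $0$.

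\begin{theorem}\label{th:rational}
Let the cliques satisfy RIP and let $f\in V$. Then $f(A)\succeq0$ for all tuples $A$ of symmetric matrices if and only if
\[
f=r_1^\star r_1+\dots+r_p^\star r_p
\]
at all tuples of bounded self-adjoint operators, where each $r_k$ is a column of rational expressions in the letters of $I_k$, defined at all such tuples. The only inverses needed are those in regular projections over $J_2,\dots,J_p$.
\end{theorem}

We use Cohn's theorem that submodules of free modules over a free algebra are free \cite[Chapter 2]{Coh06}. For $\cN\subseteq\cR^\ell$, let $\cN^\perp$ be the right module of all $b\in\cR^\ell$ with $a^\star b=0$ for every $a\in\cN$.

\begin{lemma}\label{lem:cohn}
Let $\cN\subseteq\cR^\ell$ be a right submodule generated by finitely many columns over $\cR(J)$. Then each of $\cN^\perp$ and $\cN^{\perp\perp}$ is generated by the columns of a left invertible matrix over $\cR(J)$.
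\end{lemma}

\begin{proof}
Let $C$ be the matrix of generators. The image of $C^\star$ on $\cR(J)^\ell$ is free, so its kernel is a direct summand. The kernel is thus finitely generated and free, and a basis of it forms a left invertible matrix $K$.

We have $\cR=\bigoplus_w\cR(J)w$, where $w$ is empty or begins with a letter outside $J$. So $b=\sum_wb_ww$, with $b_w\in\cR(J)^\ell$, satisfies $C^\star b=0$ exactly when all $C^\star b_w=0$. Hence the columns of $K$ generate $\cN^\perp$. Now repeat the argument for $\cN^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rational}]
Only the forward implication needs proof. By Theorem~\ref{th:HM}(2), $f=G^\star G$ for a column $G=\sum_wG_ww$ with $G_w\in\R^\ell$.

\emph{Step 1: all words of $G$ are local.}
This is the longest-word argument behind the Newton chip method \cite[Section 2.3]{BKP16}. Suppose $w$ is a longest nonlocal word of $G$. If $u^\star v=w^\star w$ and $(u,v)\ne(w,w)$, then $u$ or $v$ has $w$ as a proper suffix, and so does not occur in $G$. Hence the nonlocal word $w^\star w$ has coefficient $\|G_w\|^2\ne0$ in $f$. This contradicts $f\in V$.

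\emph{Step 2: cutting the tree.}
Let $Y_k$ be the set of $i$ such that $\kappa(i)$ lies in the subtree rooted at $k$. It is disjoint from $J_k$. Let $Z_k$ be the complement of $Y_k\cup J_k$. By \eqref{eq:path}, cliques in that subtree lie in $Y_k\cup J_k$, and all other cliques miss $Y_k$. So no local word has letters from both $Y_k$ and $Z_k$. If $b\ne c$ are children of $k$, then $Y_c\subseteq Y_k$ and $Y_b\subseteq Z_c$.

Let $G^k$, $\tilde G^k$ and $G^k_0$ be the parts of $G$ formed, respectively, by the words with a letter in $Y_k$, the words with a letter in $Z_k$, and the words in $\cR(I_k)$. The sets $I_k$, $Z_k$ and $Y_c$, for $c$ a child of $k$, partition $\{1,\dots,n\}$. By Step 1,
\begin{equation}\label{eq:split}
G=G_0^k+\tilde G^k+\sum_{c:\,c'=k}G^c.
\end{equation}

For $k\ge2$, cut each word of $G^k$ before its first letter from $Y_k$:
\[
G^k=\sum_wC_{k,w}\,w,\qquad C_{k,w}=\sum_uG_{uw}\,u.
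\]
Here $w$ begins with a letter from $Y_k$, and $u$ has no such letter. By locality, $C_{k,w}\in\cR(J_k)^\ell$. Let $\cN_k$ be the right module generated by the $C_{k,w}$. Then $G^k\in\cN_k$.

\emph{Step 3: relations between the modules.}
We claim that
\begin{enumerate}
\item[(i)] $\tilde G^k\in\cN_k^\perp$ for $k\ge2$;
\item[(ii)] $\cN_b\subseteq\cN_c^\perp$ if $b\ne c$ have the same parent;
\item[(iii)] $\cN_c\subseteq\cN_k$ if $c$ is a child of $k\ge2$.
\end{enumerate}

The words of $G^\star G$ with letters from both $Y_k$ and $Z_k$ come from $(G^k)^\star\tilde G^k$ and its adjoint. In the former, the letters from $Y_k$ precede those from $Z_k$, and in the latter they follow them. No such word occurs in $f$. Hence
\[
0=(G^k)^\star\tilde G^k=\sum_ww^\star C_{k,w}^\star\tilde G^k.
\]
Cutting words after their last letter from $Y_k$ gives $C_{k,w}^\star\tilde G^k=0$ for each $w$. This is (i).

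In the identity $C_{c,w}^\star\tilde G^c=0$, keep only the words with a letter from $Y_b$. This gives $C_{c,w}^\star G^b=0$. Cutting before the first such letter gives $C_{c,w}^\star C_{b,v}=0$ for all $v$, which is (ii).

Finally, cutting $u$ in the definition of $C_{c,w}$ before its first letter from $Y_k$, if any, gives $C_{c,w}=\sum_vC_{k,vw}\,v$. Here $v$ has no letter from $Y_c$, and is empty or begins with a letter from $Y_k$. This is (iii).

\emph{Step 4: the projections.}
For $k\ge2$, Lemma~\ref{lem:cohn} gives a left invertible matrix $K_k$ over $\cR(J_k)$ whose columns generate $\cN_k^{\perp\perp}$. Let $P_k$ be its regular projection, and let $P_1=\mathrm{Id}$. Taking $\perp$ reverses inclusions, and $\cN^{\perp\perp\perp}=\cN^\perp$. So (i)--(iii) also hold for the modules $\cN_k^{\perp\perp}$. At every tuple, for distinct children $b,c$ of $k$, we therefore have
\[
P_cG^c=G^c,\qquad P_k\tilde G^k=0,\qquad P_bP_c=0,\qquad P_kP_c=P_c.
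\]
These include $k=1$, since $\tilde G^1=0$.

It follows that $Q_k=P_k-\sum_{c:\,c'=k}P_c$ is an orthogonal projection, and that $\sum_kQ_k=\mathrm{Id}$. The expression $Q_k$ involves only letters of $I_k$. It annihilates $\tilde G^k$ and each $G^c$ in \eqref{eq:split}. So $r_k:=Q_kG^k_0$ agrees with $Q_kG$, and
\[
f=\sum_kG^\star Q_kG=\sum_kr_k^\star r_k.\qedhere
\]
\end{proof}

\section{Conclusion and Perspectives}

RIP and ball constraints do not suffice for the sum of the local quadratic modules to contain all sparse positive nc polynomials. A second sparse identity repairs this for arbitrary constraints. With affine sections the original certificate suffices, and its worst-case rates are $1/s$ relative to a dense certificate and $1/s^2$ on the polydisc. Without constraints, exact sparse certificates exist once inverses in the shared variables are allowed.

Three questions remain open. We have proved no degree bound for Theorem~\ref{th:main} without affine sections. We do not know whether the rate $1/s$ is optimal on the polyball. Finally, the objective in Proposition~\ref{prop:sharp}(2) depends on $s$, so convergence on the polydisc may be faster for each fixed objective.

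\end{document}
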